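# Two Sharp Thresholds for Bayes Estimation of a Center of Symmetry from Rounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ from a distribution symmetric about an unknown point $\theta$ is rounded to a grid of mesh $\eta_n\to0$. The parameter $\theta$ has a positive continuous prior density. The error distribution has a symmetrized neutral to the right prior, from a class containing the Dirichlet, gamma and stable process priors with regular parameters. For exact data such priors can give inconsistent posteriors, as Diaconis and Freedman showed. We find the precision at which this begins. For every prior in the class, the posterior is consistent at all compactly supported symmetric distributions if and only if $n\eta_n/\log n\to\infty$. It is consistent at all symmetric densities satisfying a weak smoothness condition and a moment condition if $n\eta_n\log n\to\infty$. For heavy-tailed priors, including the Cauchy-based Dirichlet prior of Diaconis and Freedman, the latter condition is also necessary. An expansion of the log posterior describes the transition.

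*Key words and phrases.* Neutral to the right priors, Dirichlet priors, rounded data, posterior consistency, estimation of location.

## 1. Introduction.

Suppose that $X_i-\theta$, $i=1,\dots,n$, are independent with an unknown distribution $F$ symmetric about 0. A Bayesian who wishes to estimate $\theta$ must choose a prior for $F$. Dalal (1979) proposed symmetrized Dirichlet priors, and Doss (1983) computed the posterior of $\theta$ for symmetrized neutral to the right priors.

Two serious defects were found. Diaconis and Freedman (1986a,b) showed that a Dirichlet prior centered at the Cauchy distribution gives an inconsistent posterior at certain smooth, compactly supported symmetric densities. Doss showed that the posterior has atoms at the midpoints of pairs of observations, and that an arbitrarily small contamination can draw all of its mass to a wrong point.

Both results concern observations known to infinitely many decimal places. Doss reaches his formula by conditioning on intervals of length $\eta$ around the data, and then sending $\eta$ to 0 with $n$ fixed. Before the limit is taken, this is the posterior of a statistician whose data have been rounded. How accurate must the data be before the defects appear?

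We answer this for the priors described in section 2, letting $\eta=\eta_n$ tend to 0 at an arbitrary rate. There are two thresholds, one on each side of $1/n$.

1. Consistency at *every* compactly supported symmetric distribution holds if and only if $\eta_n\gg(\log n)/n$. This is so for each prior in the class.
2. Consistency at symmetric densities, under mild smoothness and moment conditions, holds if $\eta_n\gg1/(n\log n)$. For heavy-tailed priors this condition is necessary as well.

In particular, the Diaconis–Freedman phenomenon occurs if and only if $\liminf n\eta_n\log n<\infty$. It is removed by a rounding so fine that the proportion of tied observations tends to 0 and the histogram is inconsistent. We also show that above the first threshold a small, compactly supported contamination moves the posterior only a little.

The cure comes from the midpoints that cause the instability in Doss's example. Roughly, a discrete $F$ needs an atom in each recorded interval, and each symmetric pair of atoms costs a power of $n$ in prior probability. One pair serves two observations when their midpoint is close to $\theta$. If the data have a bounded density $h$ and $n\eta$ is small, this saving occurs about $n^2\eta\,(h*h)(2\theta)$ times, and $h*h$ is largest at twice the true center. A term of order $n^2\eta\log n$ therefore competes with the term of order $n$ that produces the inconsistency.

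Earlier remedies alter the prior or the form of the conditioning. Ghosal, Ghosh and Ramamoorthi (1999) obtain consistency from Pólya tree priors, and Chae, Kim and Kleijn (2019) obtain efficiency from priors on smooth densities. Doksum and Lo (1990) condition on a robust statistic, and Miller and Dunson (2019) on a neighborhood of the empirical distribution. Closest in spirit is Doss (1985), who shows that in the related problem of estimating a median, Dirichlet-type Bayes estimates are consistent for discrete data but can fail for continuous data. Linero (2026) discusses another inconsistency caused by the absence of ties. To our knowledge, the transition between discrete and continuous data has not been located before.

Section 2 describes the priors. Section 3 states the results and discusses the behavior of the posterior. Section 4 contains the proofs.

## 2. Preliminaries.

Let $\{(u,z_u)\}$ be a Poisson process on $(0,\infty)\times(0,1)$ with intensity
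$$a(t)\,g(t,z)\,z^{-1-\sigma}\,dt\,dz. \tag{2.1}$$
Then $G(t)=1-\prod_{u\le t}(1-z_u)$ is neutral to the right in the sense of Doksum (1974). Let $F$ be the law of $\pm Y$, where $Y\sim G$ and the sign is chosen by a fair coin. Put
$$\kappa_t(m,r)=a(t)\int_0^1z^{m-1-\sigma}(1-z)^rg(t,z)\,dz,\qquad W_r(t)=\int_0^t\kappa_u(1,r)\,du .$$
The prior mean of $G$ is $\beta_0=1-e^{-W_0}$.

Call the prior *regular* if the following hold.

- $0\le\sigma<1$, and $a$ is positive, bounded and continuous on $[0,\infty)$.
- For some integer $C_0$, we have $C_0^{-1}(1-z)^{C_0}\le g(t,z)\le C_0(1-z)^{-1}$. Also $g(t,z)\to1$ as $z\to0$, uniformly in $t$.
- $\beta_0$ is a distribution function with a bounded density, and $\beta_0(t)<1$ for all $t$.

Call it *heavy-tailed* if, in addition, $a(t)\to0$ and $t^{-1}\log a(t)\to0$ as $t\to\infty$.

**Example 2.1.** *Symmetrized Dirichlet priors.* Let $\alpha$ be a finite symmetric measure with a positive, bounded, continuous density $\alpha'$. Differentiating formula (2.10) of Doss (1983) in $t$ gives (2.1) with
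$$\sigma=0,\qquad a=2\alpha',\qquad g(t,z)=(1-z)^{2\alpha(t,\infty)-1}.$$
This prior is regular. It is heavy-tailed if $\alpha$ is a multiple of a Cauchy or Student distribution.

**Example 2.2.** *Homogeneous priors.* Let $-\log(1-G)$ be a deterministic time change of a subordinator with Lévy measure $x^{-1-\sigma}e^{-\tau x}dx$, where $0\le\sigma<1$, $\tau\ge0$ and $\sigma+\tau>0$. This covers the gamma and stable processes. Here $a$ is a multiple of the hazard rate of $\beta_0$, and $g=(z/x)^{1+\sigma}(1-z)^{\tau-1}$ with $x=-\log(1-z)$. Since $1-z\le z/x\le1$, the prior is regular whenever the hazard rate is positive, bounded and continuous.

The parameter $\theta$ is independent of $F$ and has prior $\nu$. Let $\eta=\eta_n\in(0,1]$ be a deterministic sequence tending to 0, and let $I_j=[(j-\frac12)\eta,(j+\frac12)\eta)$. At sample size $n$ we observe only the indices $j_i$ for which $X_i\in I_{j_i}$. The posterior is
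$$\nu_n(d\theta)\propto Z(\theta)\,\nu(d\theta),\qquad Z(\theta)=E\prod_{i=1}^nF(I_{j_i}-\theta), \tag{2.2}$$
where the expectation is over the prior for $F$. This is the measure in (4.2) of Doss (1983), evaluated at the rounded data. It conditions on an event of positive probability, so no choice of version is involved.

## 3. The Posterior Distribution of θ.

From now on $X_1,X_2,\dots$ are i.i.d. from a fixed distribution $H$, whose density, if it has one, is $h$.

**Notation:**

N1. $\lambda=n\eta$ and $L=\max\{0,-\log(\eta n^\sigma)\}$.

N2. $N_j$ is the number of observations in the cell $I_j$, and $D$ is the number of occupied cells.

N3. $H^\theta$ is the reflection of $H$ about $\theta$, and $f^\theta(x)=f(2\theta-x)$.

N4. $M(\theta)=\int\log a(|x-\theta|)\,H(dx)$.

N5. $J(\theta)=\mathrm{KL}\big(H,\frac12(H+H^\theta)\big)$, where KL is the Kullback–Leibler divergence, and $J(\pm\infty)=\log2$.

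N6. With $q=1-e^{-\lambda h}$,
$$\Delta_\lambda(\theta)=\frac1{2\lambda}\int d(q,q^\theta)\,dx,\qquad d(x,y)=\frac{(x-y)^2}{(1-xy)(1+x)(1+y)}.$$

N7. $s(\theta)=\lfloor2\theta/\eta\rfloor$, and $V(\theta)=\{\theta':s(\theta')=s(\theta)\}$. This is an interval of length $\eta/2$.

**Assumptions:**

A1. The prior for $F$ is regular.

A2. $\nu$ has a positive continuous density.

A3. $\int w(|x|+b)\,H(dx)<\infty$ for all $b>0$, where $w(t)=W_0(t)+\max_{u\le t}|\log a(u)|$.

A4. $H$ has a density, and $\omega(\delta)=\sup_{|y|\le\delta}\|h(\cdot+y)-h\|_1$ is $o(1/\log(1/\delta))$ as $\delta\to0$.

A1 and A2 are in force throughout. A3 is automatic if $H$ has compact support. For Dirichlet priors with a Cauchy, double exponential or normal base, it asks for a logarithmic, first or second moment, respectively. A4 holds for densities of bounded variation, and hence for those with finite Fisher information. It also holds for compactly supported Hölder densities.

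Let $H$ be symmetric about $\theta_0$. The posterior is *consistent* at $H$ if $\nu_n\{|\theta-\theta_0|\ge\delta\}\to0$ a.s. for each $\delta>0$. It *fails* at $H$ if, for some $\delta>0$, $\nu_n\{|\theta-\theta_0|\le\delta\}\to0$ a.s. along a deterministic subsequence.

**THEOREM 1.**

(a) *If $n\eta_n/\log n\to\infty$, the posterior is consistent at every compactly supported symmetric distribution.*

(b) *Otherwise, for each $\theta_0$, it fails at some discrete, compactly supported distribution symmetric about $\theta_0$.*

**THEOREM 2.**

(a) *If $n\eta_n\log n\to\infty$, the posterior is consistent at every symmetric $H$ satisfying A3 and A4.*

(b) *If the prior is heavy-tailed and $\liminf n\eta_n\log n<\infty$, the posterior fails at some symmetric, compactly supported $C^\infty$ density.*

(c) *If $x\mapsto\log a(|x|)$ is not concave, there is a $c_0>0$ such that the conclusion of (b) holds whenever $\liminf n\eta_n\log n<c_0$.*

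The following special case is immediate from Example 2.1.

**COROLLARY.** *Let $F$ have a symmetrized Dirichlet prior with a Cauchy or Student base measure of any total mass. The posterior is consistent at all symmetric, compactly supported $C^\infty$ densities if and only if $n\eta_n\log n\to\infty$. In that case it is consistent at every symmetric density of bounded variation with $\int\log(1+|x|)h(x)\,dx<\infty$.*

The next theorem gives the shape of the posterior. It does not require $H$ to be symmetric.

**THEOREM 3.** *Assume A3, A4 and $\eta_n\ge n^{-6}$. Almost surely, uniformly for $\theta$ in bounded sets,*
$$-\frac1n\log\nu_n(V(\theta))=\gamma_n+L\Delta_\lambda(\theta)+
\begin{cases}
O(1)&\text{always},\\
-M(\theta)+o(1)&\text{if }\lambda\to0,\\
J(\theta)+o(1)&\text{if }\lambda\to\infty,
\end{cases}\tag{3.1}$$
*where in each case $\gamma_n$ does not depend on $\theta$. If $h\in L^2$ and $n\eta_n\log n\to c\in[0,\infty)$, the right side equals $\gamma_n-\Psi_c(\theta)+o(1)$, where*
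$$\Psi_c(\theta)=M(\theta)-\tfrac12(1-\sigma)\,c\,\|h-h^\theta\|_2^2. \tag{3.2}$$
*These statements also hold along subsequences.*

### The behavior of the posterior distribution of θ.

**Remark 3.1.** For Dirichlet priors, $M$ is, up to a constant, the expected log likelihood of the parametric model given by the base measure. This is the criterion behind the Diaconis–Freedman example. Formula (3.2) shows that rounding adds a penalty for asymmetry, which dominates as $c\to\infty$. The terms $\Delta_\lambda$ and $J$ are also measures of asymmetry: each vanishes exactly when $H$ is symmetric about $\theta$.

**Remark 3.2.** Theorem 1(b) applies even to a Dirichlet prior with a normal base. Theorem 2(c) applies to a gamma process prior with a logistic prior mean, because the hazard rate then increases. Thus log-concavity of the prior guess gives no protection outside the Dirichlet family.

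The next result concerns the contamination problem raised by example (3.14) of Doss (1983).

**PROPOSITION.** *Let $H=(1-\epsilon)H_0+\epsilon H_1$, where $H_0$ is symmetric about $\theta_0$. Assume A3, and assume that*
$$D\log(1/\eta_n)=o(n)\quad\text{a.s.} \tag{3.3}$$
*Let $\delta>0$ and $c_\delta=\sup_xH_0\big((x,x+2\delta]\big)$. If $\epsilon\le c_\delta^2/9$, then $\nu_n\{|\theta-\theta_0|\ge\delta\}\to0$ a.s.*

**Remark 3.3.** If $H$ has compact support then $D=O(1/\eta)$, so (3.3) holds when $n\eta_n/\log n\to\infty$. Theorem 1(a) is therefore the case $\epsilon=0$. Condition (3.3) also holds if $H$ has a finite moment of some positive order and $\eta_n\ge n^{-1+\xi}$ for some $\xi>0$. To see this, count separately the observations inside and outside $[-n^{\xi/2},n^{\xi/2}]$.

**Remark 3.4.** In the consistency results, the proofs show that $d\nu_n/d\nu$ is uniformly exponentially small on $\{|\theta-\theta_0|\ge\delta\}$. Hence the Bayes estimate under squared error is also consistent, provided $\nu$ has a finite mean. We obtain no rate of convergence for this estimate and make no claim about its efficiency.

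## 4. Proofs of the Theorems and Proposition.

The plan is to expand $Z(\theta)$ over the pattern of ties among the unobserved errors. Lemmas 1–3 reduce its size to a covering problem on a path, and Lemma 5 solves that problem. Lemmas 4 and 6 identify the remaining term of order $n$.

The letters $c$ and $C$ denote positive constants, except for the limit $c$ in (3.2). Each limit statement below holds on one event of probability one, along every subsequence satisfying its hypotheses. We use the inequality of McDiarmid (1989) in this form: if a function of $n$ independent variables changes by at most 1 when one variable is changed, then it differs from its mean by more than $n^{2/3}$ with probability at most $2\exp(-2n^{1/3})$.

**The covering problem.** Fix $\theta$ and put $s=s(\theta)$. Let $\mathcal G_\theta$ be the graph on the cells in which $j$ and $j'$ are joined when $j+j'\in\{s,s+1\}$. Let $I_u$ be the cell containing $\theta$. Then $\mathcal G_\theta$ is an infinite path with a loop at its first vertex $u$. Its order is $u,u+1,u-1,u+2,\dots$ for even $s$, and $u,u-1,u+1,u-2,\dots$ for odd $s$.

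For each $t\ge0$, the cells containing $\theta+t$ and $\theta-t$ form an edge. The set $T_e$ of those $t$ that produce the edge $e$ is a nonempty interval, possibly a single point. If $f=2\theta/\eta-s$, its length is $f\eta$ or $(1-f)\eta$, halved in the case of the loop. Call $\theta$ *central* if $\frac14\le f\le\frac34$. For central $\theta$, every $T_e$ has length at least $\eta/8$. The central points make up half of each interval $V(\theta)$.

Let $K(\theta)$ be the least number of edges of $\mathcal G_\theta$ needed to cover the occupied cells. It is constant on $V(\theta)$. If the occupied cells form runs of lengths $\ell_1,\ell_2,\dots$ along the path, then
$$K(\theta)=\sum_i\lceil\ell_i/2\rceil. \tag{4.1}$$
Adding or moving one observation changes $K(\theta)$ by at most 1. A minimal cover, called the *standard cover*, is obtained by pairing consecutive cells in each run, and pairing any final leftover cell with the empty cell that follows it.

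**The expansion of $Z$.** Let $\pi$ map $\{1,\dots,n\}$ onto $\{1,\dots,k\}$. Put $m_l=|\pi^{-1}(l)|$ and $r_l=m_{l+1}+\dots+m_k$. For a sample $Y_1,\dots,Y_n$ from the random $G$, let $p(t,m)\,dt$ be the probability that $Y_i=t_{\pi(i)}$ for all $i$, at $t_1<\dots<t_k$. With
$$\chi_i(t)=\tfrac12\,1\{\theta+t\in I_{j_i}\}+\tfrac12\,1\{\theta-t\in I_{j_i}\},$$
we have
$$Z(\theta)=\sum_k\sum_\pi\int_{t_1<\dots<t_k}p(t,m)\prod_{i=1}^n\chi_i(t_{\pi(i)})\,dt. \tag{4.2}$$
In a nonzero term, the edges determined by $t_1,\dots,t_k$ cover the occupied cells. Hence $k\ge K(\theta)$.

The formula in the first lemma is a rearrangement of the lemma in section 4 of Doss (1983); see also James (2006).

**Lemma 1.** *Let $y_1\le\dots\le y_n$ be the numbers $t_{\pi(i)}$ in increasing order. Put*
$$W=\sum_iW_{n-i}(y_i),\qquad \rho=\prod_l(m_l+r_l),\qquad A_l=\binom{m_l+r_l}{m_l}(m_l+r_l)^{-\sigma}\kappa_{t_l}(m_l,r_l).$$
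*Then*
$$p(t,m)=\frac{\prod_l m_l!}{n!}\,\rho^\sigma e^{-W}\prod_lA_l. \tag{4.3}$$
*Moreover:*

(i) $k!\le\rho\le n!/(n-k)!$.

(ii) $A_l\ge c\,a(t_l)m_l^{-C}$ *for all $l$; $A_l\le C$ for $l<k$; and $A_k\le Ce^{W_0(t_k)}\le Ce^W$.*

(iii) *If $m_l=1$, then $A_l/a(t_l)\to\Gamma(1-\sigma)$ as $r_l\to\infty$, uniformly in $t_l$.*

*Proof.* The mass of $G$ at a Poisson point $(t,z)$ is $z\prod_{u<t}(1-z_u)$. So $\prod_lG\{t_l\}^{m_l}$ equals $\prod_lz_l^{m_l}(1-z_l)^{r_l}$ times the product of $(1-z_u)^{\#\{i:\,y_i>u\}}$ over the other points. Apply the Mecke formula and the Laplace functional of the process, using $1-(1-z)^N=\sum_{r<N}z(1-z)^r$. This gives $p=e^{-W}\prod_l\kappa_{t_l}(m_l,r_l)$. The binomial coefficients multiply to $n!/\prod m_l!$, and (4.3) follows.

The factors of $\rho$ are distinct integers in $[1,n]$, which gives (i).

By A1, $\kappa_t(m,r)/a(t)$ is at least $c\,B(m-\sigma,r+1+C_0)$, and for $r\ge1$ it is at most $C\,B(m-\sigma,r)$. Since $\Gamma(x-\sigma)/\Gamma(x)\asymp x^{-\sigma}$ for $x\ge1$, we have $B(m-\sigma,v)\asymp((m+v)/m)^\sigma B(m,v)$ for $v\ge1$. The first two bounds in (ii) now follow from
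$$\binom{m+r}mB(m,r+1)=\frac1m,\qquad B(m,v+1)\ge\frac{B(m,v)}{m+1},\qquad\binom{m+r}mB(m,r)\le2.$$
The last bound holds because $A_k\le\kappa_{t_k}(1,0)$, and $\kappa_t(1,0)e^{-W_0(t)}$ is the density of $\beta_0$. For (iii), substitute $z=x/(r+1)$ and use dominated convergence. □

Assume A3 and suppose $|\theta|\le b-1$. In a nonzero term of (4.2), $t_{\pi(i)}$ is within $\eta$ of $|X_i-\theta|$. Thus $w(t_{\pi(i)})\le w_i:=w(|X_i|+b)$. By the strong law, $\sum_i w_i=O(n)$, and
$$\lim_{R\to\infty}\limsup_n\frac1n\sum_iw_i\,1\{|X_i|>R\}=0. \tag{4.4}$$
In particular, any $o(n)$ of the $w_i$ have sum $o(n)$. Also $W_r(t)\downarrow0$ as $r\to\infty$, and
$$W\le\sum_{|X_i|>R}w_i+\sum_{r<n}W_r(R+b).$$
Therefore, uniformly over the nonzero terms,
$$W=o(n). \tag{4.5}$$

Define
$$S=\prod_j(N_j/n)^{N_j},\qquad\Lambda(\theta)=\sup_F\prod_iF(I_{j_i}-\theta),$$
where the supremum is over all $F$ symmetric about 0. Clearly $Z(\theta)\le\Lambda(\theta)\le S$.

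**Lemma 2.** *For all $\theta$,*
$$\log Z(\theta)\le\log\Lambda(\theta)-K(\theta)L+Cn(D/n)^{1/3}.$$

*Proof.* We may assume $L>0$, so that $\eta n^\sigma=e^{-L}$. By Lemma 1, Stirling's bounds and $\prod m_l\le(n/k)^k$,
$$p(t,m)\le C^kn^{\sigma k}(n/k)^k\prod_l(m_l/n)^{m_l}.$$
Fix $t$ and $m$, and expand $\prod_iF(I_{j_i}-\theta)$ for $F=\sum_l\frac{m_l}{2n}(\delta_{t_l}+\delta_{-t_l})$. Keeping only the maps $\pi$ with block sizes $m$ gives
$$\prod_l(m_l/n)^{m_l}\sum_\pi\prod_i\chi_i(t_{\pi(i)})\le\Lambda(\theta).$$
There are at most $(en/k)^k$ choices of $m$. Each $t_l$ must lie in a fixed set of measure at most $D\eta$, so the region of integration has volume at most $(D\eta)^k/k!\le(eD\eta/k)^k$. Hence
$$Z(\theta)\le\Lambda(\theta)\sum_{k=K(\theta)}^ne^{-kL}\left(\frac{Cn^2D}{k^3}\right)^k.$$
Finally, $(y/k)^{3k}\le e^{3y/e}$ for all $y>0$. Take $y=(Cn^2D)^{1/3}$. □

An *allocation* splits each count $N_j$ into integers $N_{j,e}\ge0$, one for each edge $e$ at $j$. Let $m_e$ be the total allocated to $e$, and let $k$ be the number of edges with $m_e>0$. Put
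$$Q=\prod_{e=\{j,j'\},\ j\ne j'}\binom{m_e}{N_{j,e}}2^{-m_e}\ \ge\ 2^{-n}.$$
Note that $k\le\min(2D,n)$ and $\prod_{m_e>0}(m_e+1)\le(2n/k)^k$. This last product is $e^{o(n)}$ when $D=o(n)$.

**Lemma 3.** *Assume A3. Uniformly over allocations and over central $\theta$ in a bounded set,*
$$\log Z(\theta)\ge\log S-kL+\log Q-R_n,$$
*where $R_n=O(n)$, and $R_n=o(n)$ if $D=o(n)$.*

*Proof.* There are $\prod_jN_j!/\prod_{j,e}N_{j,e}!$ ways to assign the observations to edges in accordance with the allocation. For each, keep the part of (4.2) in which the observations assigned to $e$ form one block, located in $T_e$. These parts are disjoint. On them, $\chi_i=1$ for the loop and $\chi_i=\frac12$ for the other edges. By Lemma 1,
$$Z(\theta)\ge\frac{\prod_jN_j!}{n!}\,Q\,(\eta/8)^k(k!)^\sigma\,\inf\Big\{e^{-W}\prod_lc\,a(t_l)m_l^{-C}\Big\},$$
where the infimum is over the parts kept.

The first factor is at least $S$, because a multinomial probability is at most 1. Next,
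$$\eta^k(k!)^\sigma\ge e^{-kL}\big(k/(en)\big)^k,\qquad\prod_l m_l\le(n/k)^k.$$
The sum $\sum_l|\log a(t_l)|$ is at most the sum of the $k$ largest $w_i$. The total error is therefore at most $Ck\log(en/k)$, plus that sum, plus $\sup W$. Now use (4.4) and (4.5). □

**Lemma 4.** *Let $\theta_n\to\theta_*\in[-\infty,\infty]$.*

(a) $\log\Lambda(\theta_n)\le\log S-nJ(\theta_*)+o(n)$.

(b) *Suppose that $H$ has a density, $\lambda\to\infty$ and $\theta_*$ is finite. Then $D=o(n)$, and the allocation given by the standard cover at $\theta_n$ satisfies $\log Q\ge-nJ(\theta_*)-o(n)$.*

*Proof.* (a) For symmetric $F_n$, the quantity $-n^{-1}\log\big(\prod_iF_n(I_{j_i}-\theta_n)/S\big)$ equals $\mathrm{KL}(\hat H_n,\mu_n)$. Here $\hat H_n$ is the empirical distribution of the rounded data, and $\mu_n$ is the rounded version of $F_n$ shifted by $\theta_n$. We have $\hat H_n\to H$ weakly. Pass to a subsequence on which $\mu_n\to\mu$ weakly on $[-\infty,\infty]$. Since KL is jointly lower semicontinuous under weak convergence (Posner, 1975), the lower limit is at least $\mathrm{KL}(H,\mu)$.

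If $\theta_*$ is infinite, then $\mu(\mathbb R)\le\frac12$, so $\mathrm{KL}(H,\mu)\ge\log2$. Otherwise $\mu$ is symmetric about $\theta_*$, and
$$\mathrm{KL}(H,\mu)=J(\theta_*)+\mathrm{KL}\big(\tfrac12(H+H^{\theta_*}),\mu\big)\ge J(\theta_*).$$

(b) The bound $D\le2R/\eta+2+\#\{i:|X_i|>R\}$ shows that $D=o(n)$. Let $\hat h=N_j/\lambda$ on $I_j$ be the histogram. Then $E\|\hat h-h\|_1\to0$ when $\eta\to0$ and $\lambda\to\infty$ (Devroye and Györfi, 1985, Chapter 3). McDiarmid's inequality gives $\|\hat h-h\|_1\to0$.

For occupied $j$, let $j'$ be its partner in the standard cover. For empty $j$, let $j'=s-j$. Put $f_n=N_{j'}/\lambda$ on $I_j$. Almost everywhere, $f_n(x)$ is one of $\hat h(s\eta-x)$ and $\hat h((s+1)\eta-x)$. Hence $f_n\to h^{\theta_*}$ in $L^1$. The inequality
$$\binom mN\ge\frac1{m+1}\cdot\frac{m^m}{N^N(m-N)^{m-N}}$$
yields
$$\log Q\ge-n\int\hat h\log\frac{2\hat h}{\hat h+f_n}\,dx-o(n).$$
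The function $x\log(2x/(x+y))$ is continuous on $[0,\infty)^2$ and is bounded in absolute value by $x+y$. So the integral tends to $J(\theta_*)$. □

**Lemma 5.** *Assume A4 and $\eta\ge n^{-6}$, and put $K_n=\eta^{-1}\int q/(1+q)\,dx$. Uniformly in $\theta\in\mathbb R$,*
$$K(\theta)\ge K_n+n\Delta_\lambda(\theta)-o\big(n/\log(1/\eta)\big).$$
*Equality holds, with an error of the same order, uniformly on bounded sets.*

*Proof.* First consider a doubly infinite path whose vertices are occupied independently, with probabilities alternating between $x<1$ and $y<1$. By (4.1), the covering number counts the occupied vertices that have an odd position in their run. A vertex has this property exactly when it is occupied and its predecessor does not have it. The two probabilities of the property thus satisfy $v_1=x(1-v_2)$ and $v_2=y(1-v_1)$. Their sum is
$$\phi(x,y)=\frac{x+y-2xy}{1-xy}=\frac x{1+x}+\frac y{1+y}+d(x,y). \tag{4.6}$$
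Both partial derivatives of $\phi$ lie in $[0,1]$; for instance, $\partial\phi/\partial x=(1-y)^2/(1-xy)^2$.

Take a segment of $2B$ vertices. Its own covering number differs from the count inherited from the infinite path by at most 1, and only if its first vertex is occupied. So its expected covering number is within $x+y$ of $B\phi(x,y)$.

Now let $B=\lceil\eta^{-1/2}\rceil$. Group the cells on each side of $I_u$ into consecutive intervals of $B$ cells. Let $\tilde h$ be the average of $h$ on each such interval, and let $\tilde h=0$ on $I_u$. Averaging costs at most $2\omega(B\eta)$ in $L^1$, and $H(I_u)\le\omega(\eta)$. Hence $\|h-\tilde h\|_1\le3\omega(B\eta)$.

Replace the sample first by a Poisson process of intensity $nh$, and then by one of intensity $n\tilde h$. Under the natural couplings, $EK(\theta)$ changes by at most $\sqrt n+3n\omega(B\eta)$.

For the last process, the $r$th intervals on the two sides of $I_u$ together form a segment of $2B$ vertices of $\mathcal G_\theta$. Its occupation probabilities alternate between two values $x_r$ and $y_r$, and $\sum_r(x_r+y_r)\le n/B$. Cutting the path before a segment changes (4.1) by at most 1, and only if the first vertex of that segment is occupied. With $\tilde q=1-e^{-\lambda\tilde h}$, the expected covering number is therefore
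$$\sum_rB\phi(x_r,y_r)+O(n/B)=\frac1{2\eta}\int\phi(\tilde q,\tilde q^{\,u\eta})\,dx+O(n/B).$$
Since $\phi$ is Lipschitz and $|u\eta-\theta|\le\eta/2$, we may replace $\tilde h$ by $h$ and $u\eta$ by $\theta$ at a cost $O(n\omega(B\eta))$. By (4.6) and A4, uniformly in $\theta\in\mathbb R$,
$$EK(\theta)=K_n+n\Delta_\lambda(\theta)+o\big(n/\log(1/\eta)\big).$$

It remains to control the fluctuations. Note that $n^{2/3}=o(n/\log(1/\eta))$. On a bounded set, $s(\theta)$ takes $O(n^6)$ values. McDiarmid's inequality and the Borel–Cantelli lemma give the two-sided statement.

For general $\theta$, there are two cases. If no edge joins two distinct occupied cells, then eventually
$$K(\theta)=D\ge ED-n^{2/3}\ge EK(\theta)-n^{2/3}.$$
Otherwise $s(\theta)$ equals $j_i+j_{i'}$ or $j_i+j_{i'}-1$ for some $i\ne i'$. For each of these at most $n^2$ choices, condition on $X_i$ and $X_{i'}$ and apply McDiarmid's inequality to the other observations. Removing two observations changes the covering number and its mean by at most 2. A union bound completes the proof. □

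**Lemma 6.** *Assume A3 and $\lambda\to0$. Suppose that $n-K(\theta)=o(n)$ uniformly on a bounded set. There are numbers $\zeta_n$, not depending on $\theta$, such that uniformly on this set*
$$\log Z(\theta)\le\zeta_n-K(\theta)L+nM(\theta)+o(n),$$
*with equality for central $\theta$.*

*Proof.* Every nonzero term of (4.2) has $k=n-o(n)$. Hence all but $o(n)$ of the observations form singleton blocks, and $\sum_l\log m_l\le n-k=o(n)$. Lemma 1(i) gives $\rho=n^ke^{-n+o(n)}$, and Lemma 1(ii) gives
$$|\log A_l|\le C(1+\log m_l)+w(t_l). \tag{4.7}$$

Fix $R$. For the singletons $\{i\}$ with $|X_i|\le R$, apart from the last $\sqrt n$ blocks, Lemma 1(iii) and the continuity of $a$ give
$$\log A_l=\log\Gamma(1-\sigma)+\log a(|X_i-\theta|)+o(1).$$
The other blocks and observations are controlled by (4.7) and (4.4) on letting $R\to\infty$. By the uniform strong law, $n^{-1}\sum_i\log a(|X_i-\theta|)\to M(\theta)$ uniformly on bounded sets. Thus, uniformly over the nonzero terms,
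$$\sum_l\log A_l=n\log\Gamma(1-\sigma)+nM(\theta)+o(n).$$
Together with (4.5), this shows that, up to a factor not depending on $\theta$,
$$Z(\theta)=e^{nM(\theta)+o(n)}\sum_{\mathcal P}\ \prod_{P\in\mathcal P}\Big(n^\sigma\,|P|!\int_0^\infty\prod_{i\in P}\chi_i(t)\,dt\Big), \tag{4.8}$$
where $\mathcal P$ ranges over the unordered partitions of the observations. We show that the sum is at most $(e^{-L}/2)^{K(\theta)}e^{o(n)}\prod_jN_j!$, with equality for central $\theta$. Since $2^{-K(\theta)}=2^{-n}e^{o(n)}$, this will prove the lemma.

Each integral in (4.8) is at most $\eta/2$, and a contributing partition has at least $K(\theta)$ blocks. The sum of $\prod|P|!$ over contributing partitions counts such partitions together with a linear order on each block. This object is determined by naming the successor, if any, of each observation. A successor must lie in the same cell or in an adjacent cell of $\mathcal G_\theta$. Let $N_j^+$ be the total count of the other cells adjacent to $j$. The number of objects is at most
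$$\prod_{N_j>0}(N_j+N_j^+)^{N_j}\le\exp\Big(n-D+\sum_{N_j>0}N_j^+\Big)\prod_jN_j!,$$
where we used $N^N\le e^{N-1}N!$. By (4.1), at most $3(D-K(\theta))$ cells belong to runs of length at least 2. These cells contain at most $3(n-K(\theta))$ observations. Hence $\sum_{N_j>0} N_j^+\le6(n-K(\theta))=o(n)$, and the upper bound follows.

For central $\theta$, keep only the partition given by the standard cover. It has $K(\theta)$ blocks, and $\prod|P|!\ge\prod N_j!$. The integral is $\eta/2$ for a singleton and at least $2^{-|P|}\eta/8$ for any other block. The other blocks contain $o(n)$ observations in all. This gives the lower bound. □

**Proof of Theorem 3.** By A2, both $V(\theta)$ and its set of central points have $\nu$-measure of order $\eta=e^{-o(n)}$. So $\log\nu_n(V(\theta))$ can be bounded above using upper bounds for $Z$ on $V(\theta)$, and below using lower bounds at its central points. Since $L\le\log(1/\eta)$, Lemma 5 gives
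$$K(\theta)L=K_nL+nL\Delta_\lambda(\theta)+o(n).$$

The first line of (3.1) follows from Lemma 2 and from Lemma 3 applied to the standard cover, using $\Lambda\le S$ and $Q\ge2^{-n}$. The third line follows from the same two lemmas, Lemma 4, and the continuity of $J$ when $H$ has a density. If $\lambda\to0$, dominated convergence gives $K_n/n\to1$. Then Lemma 5 verifies the hypothesis of Lemma 6, which gives the second line.

Finally, suppose that $h\in L^2$ and $\lambda\log n\to c$. Then $\lambda L\to(1-\sigma)c$. For $0\le x\le y$,
$$d(1-e^{-x},1-e^{-y})\le\frac{e^{-2x}(y-x)^2}{e^{-x}}\le(y-x)^2.$$
Dominated convergence and the continuity of translation in $L^2$ now show that $\Delta_\lambda(\theta)/\lambda\to\frac12\|h-h^\theta\|_2^2$, uniformly on bounded sets. This proves (3.2). □

**A criterion for concentration.** Fix $\delta>0$ and suppose $\log(1/\eta)=o(n)$. Consider sequences $\theta_n$ with $|\theta_n-\theta_0|\ge\delta$, and central points $\theta_n'\in V(\theta_0)$. Suppose that
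$$\limsup\frac1n\log\frac{Z(\theta_n)}{Z(\theta_n')}<0 \tag{4.9}$$
for all such sequences, along every subsequence on which $\theta_n\to\theta_*\in[-\infty,\infty]$ and $\lambda\to\lambda_*\in[0,\infty]$. By compactness, the ratio in (4.9) is then exponentially small, uniformly in $\theta_n$ and $\theta_n'$. The central points of $V(\theta_0)$ have prior mass at least $c\eta$. So $d\nu_n/d\nu$ is uniformly exponentially small on $\{|\theta-\theta_0|\ge\delta\}$.

**Proof of the Proposition and of Theorem 1(a).** We verify (4.9). Regard each observation as drawn from $H_0$ or $H_1$ according to an independent coin. Allocate $X_i$ to the edge joining the cells of $X_i$ and $2\theta_0-X_i$. This is an edge of $\mathcal G_{\theta_0}=\mathcal G_{\theta_n'}$.

First use only the observations from $H_0$, and condition on their distances from $\theta_0$. Their signs are fair coins, so $Q$ is the conditional probability of the observed array $(N_{j,e})$. This array has at most $\prod(m_e+1)$ possible values. Hence
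$$P\Big\{Q<n^{-2}\prod(m_e+1)^{-1}\Big\}\le n^{-2}.$$
Adding an observation from $H_1$ divides $Q$ by at most 2. Therefore, a.s., $\log Q\ge-n\epsilon\log2-o(n)$.

By (3.3), $kL\le2DL=o(n)$. Lemmas 3 and 4(a) give
$$\log\frac{Z(\theta_n)}{Z(\theta_n')}\le-n\big(J(\theta_*)-\epsilon\log2\big)+o(n).$$
If $\theta_*$ is infinite, (4.9) follows. If $\theta_*$ is finite, then $H_0^{\theta_*}$ is a translate of $H_0$ by at least $2\delta$. So the total variation distance between $H$ and $H^{\theta_*}$ is at least $(1-\epsilon)c_\delta-\epsilon\ge7c_\delta/9$. Pinsker's inequality gives $J(\theta_*)\ge\frac12(7c_\delta/9)^2>\epsilon\log2$. This proves the Proposition, and Theorem 1(a) follows by Remark 3.3. □

**Proof of Theorem 2(a).** Again we verify (4.9). Since $\Delta_\lambda(\theta_0)=0$ and $K(\theta_n')=K(\theta_0)$, Lemma 5 gives
$$\big(K(\theta_n)-K(\theta_n')\big)L\ge nL\Delta_\lambda(\theta_n)-o(n). \tag{4.10}$$

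Suppose first that $\lambda_*=\infty$. Combine (4.10) with Lemmas 2, 3 and 4, using the standard cover at $\theta_n'$ and $J(\theta_0)=0$. The upper limit in (4.9) is at most $-J(\theta_*)$. This is negative, since a probability distribution has at most one center of symmetry.

Suppose next that $\lambda_*<\infty$. Then $L\ge(1-\sigma)\log n-O(1)$. By dominated convergence, $q/\lambda$ tends in $L^1$ to $q_*=(1-e^{-\lambda_*h})/\lambda_*$, read as $h$ if $\lambda_*=0$. Since $d(x,y)\ge(x-y)^2/4$, the Cauchy–Schwarz inequality gives, for every $R$,
$$\liminf\frac{\Delta_\lambda(\theta_n)}\lambda\ge\frac1{16R}\Big(\int_{-R}^R|q_*-q_*^{\theta_*}|\,dx\Big)^2,$$
where $q_*^{\pm\infty}=0$. The function $q_*$ is integrable, nonzero and symmetric about $\theta_0$, so the right side is positive for large $R$. Lemmas 2 and 3 and (4.10) now yield
$$\frac1n\log\frac{Z(\theta_n)}{Z(\theta_n')}\le-c\,\lambda\log n+O(1)\to-\infty.\qquad\square$$

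**Proof of Theorem 2(b) and (c).** Pass to a subsequence on which $n\eta\log n\to c<\infty$, and on which either $\eta\ge n^{-6}$ always or $\eta<n^{-6}$ always. Let $h$ be a compactly supported $C^\infty$ density symmetric about 0. We claim that the posterior fails at $h$ if $\Psi_c(\theta_1)>\Psi_c(0)$ for some $\theta_1$.

If $\eta\ge n^{-6}$, this follows from Theorem 3 and the continuity of $\Psi_c$, on summing over the $O(n^6)$ intervals $V(\theta)$ near 0.

If $\eta<n^{-6}$, then $c=0$ and $\Psi_c=M$. With probability $1-O(n^4\eta)$, no two observations share a cell, and no four distinct observations satisfy $|X_i+X_{i'}-X_l-X_{l'}|\le3\eta$. So eventually $K(\theta)\ge n-1$ for all $\theta$. Moreover, $K(\theta)=n$ outside a set of Lebesgue measure at most $n^2\eta$. Since $e^L\le1/\eta$, the integral of $e^{(n-K(\theta))L}$ over a fixed bounded interval $U$ lies between $|U|$ and $|U|+n^2$. The claim now follows from Lemma 6, by comparing small neighborhoods of 0 and $\theta_1$.

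It remains to choose $h$. Let $\psi$ be an even, compactly supported $C^\infty$ density, and put
$$\ell(x)=\int\log a(|x+y|)\,\psi(y)\,dy,\qquad h(x)=\tfrac12\psi(x-b)+\tfrac12\psi(x+b).$$
Then
$$\Psi_c(\theta)-\Psi_c(0)\ge\tfrac12\big[\ell(b+\theta)+\ell(b-\theta)-2\ell(b)\big]-c\|\psi\|_2^2. \tag{4.11}$$

For (b), take $\theta=b$. It suffices to show that $\ell(2b)-2\ell(b)$ is unbounded above. If it were bounded by $C$, then $\ell(2b)+C\le2(\ell(b)+C)$ for all $b$. Since $a\to0$, we can choose $b>0$ with $\ell(b)+C<0$. Then $\ell(2^rb)+C\le2^r(\ell(b)+C)$ for all $r$, which contradicts $\ell(x)/x\to0$.

For (c), the continuous function $\log a(|x|)$ is not midpoint concave. So the bracket in (4.11) is positive for some $b$ and $\theta$, once $\psi$ has small enough support. The right side of (4.11) is then positive for all $c$ below some $c_0>0$. □

**Proof of Theorem 1(b).** Work along a subsequence on which $n\eta/\log n$ is bounded, and put
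$$m=\Big\lceil\frac{2n}{(1-\sigma)\log n}\Big\rceil.$$
Then $m\eta$ is bounded and $mL\ge(2-o(1))n$. Fix $b$ so large that $2m\eta+10\eta\le b/10$ throughout. Put $\theta_1=\theta_0+b$, $s_0=s(\theta_0)$ and $s_1=s(\theta_1)$. We construct a distribution symmetric about $\theta_0$ whose cells are cheaper to cover at $\theta_1$ than anywhere near $\theta_0$.

For a block $B=\{v,\dots,v+2m-1\}$ of cells, let
$$B'=\{s_0-v-2i:0\le i<m\}.$$
The set of neighbors of $B'$ in $\mathcal G_{\theta_0}$ is exactly $B$. Every progression of $m$ cells with step 2 is $B'$ for a unique block $B$.

Let $B_1$ be the block whose first cell contains $\theta_0-b/2$. Define $B_2$, $B_3$ and $B_4$ by
$$B_2=s_1-B_1,\qquad B_3'=s_1-B_2',\qquad B_4=s_1-B_3.$$
Measured from $\theta_0$, the four blocks lie within $b/10$ of $-b/2$, $5b/2$, $-9b/2$ and $13b/2$. Their union has $8m$ cells. Two facts follow.

(i) If $|\theta-\theta_0|\le b/4$, no edge of $\mathcal G_\theta$ joins two cells of $\bigcup B_i$. Indeed, any two of the four positions, equal or not, have a sum of absolute value at least $b$.

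(ii) The set $\bigcup(B_i\cup B_i')$ is covered by $7m$ edges of $\mathcal G_{\theta_1}$. Use $2m$ edges for $B_1\cup B_2$, $2m$ for $B_3\cup B_4$, $m$ for $B_2'\cup B_3'$, and $m$ for each of $B_1'$ and $B_4'$.

There are $8m$ edges $e$ of $\mathcal G_{\theta_0}$ joining some $B_i$ to $B_i'$. For each, choose $t\in T_e$ and place mass $1/(16m)$ at each of $\theta_0\pm t$. The resulting distribution $H^{(n)}$ is symmetric about $\theta_0$ and is supported within $7b$ of it.

Choose $n_1<n_2<\cdots$ from the subsequence, put $\epsilon_r=(\log n_r)^{-1/2}$, and define
$$H=\Big(1-\sum_r\epsilon_r\Big)\delta_{\theta_0}+\sum_r\epsilon_rH^{(n_r)}.$$
Write $m_r$ for the value of $m$ at $n_r$. Since $n_r\epsilon_r/m_r\asymp\sqrt{\log n_r}$, we can make $n_r$ grow so fast that
$$\sum_r\epsilon_r<1,\qquad n_r\sum_{i>r}\epsilon_i\le2^{-r},\qquad\sum_{i<r}m_i=o(m_r),\qquad\sum_re^{-n_r\epsilon_r/(16m_r)}<\infty.$$

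By Markov's inequality and the Borel–Cantelli lemma, the following hold a.s. at $n=n_r$ for all large $r$. No observation comes from a later component, and at least $7.9m$ cells of $\bigcup B_i$ are occupied. The earlier components occupy only $o(m)$ cells. Hence $D=O(m)=o(n)$, and (i) and (ii) give
$$K(\theta)\ge7.9m\quad\text{for }|\theta-\theta_0|\le b/4,\qquad K(\theta_1)\le7.1m.$$

Apply Lemma 2 near $\theta_0$. Apply Lemma 3, with the standard cover and $Q\ge2^{-n}$, at the central points of $V(\theta_1)$. These points have prior mass at least $c\eta=ce^{-L}n^{-\sigma}$. It follows that
$$\log\nu_n\{|\theta-\theta_0|\le b/4\}\le-0.8\,mL+L+n\log2+o(n).$$
For large $r$, we have $0.8\,mL-L\ge0.7\,mL\ge(1.4-o(1))n$. The right side therefore tends to $-\infty$ along $n_r$, and the posterior fails at $H$. □
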